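# Deciding Identification of Direct Causal Effects in Acyclic Linear SEMs with at Most One Unresolved Bow per District

Claude

*Autonomous unpublished manuscript*

## Abstract

Chan and Kuroki (2010) showed that a descendant can serve as an instrument for a direct causal effect once certain total effects have been identified. Their criterion and its later extensions are only sufficient. We give complete tests for acyclic linear structural equation models in which each district contains at most one bow whose coefficient is not already known. The diagram is otherwise arbitrary. For these models, a reachability condition on pairs of vertices is necessary and sufficient for the effect along such a bow to be generically determined up to finitely many values. Our main result is a randomized polynomial-time algorithm that decides, for every direct effect in these models, whether it is a rational function of the covariances and the known coefficients. This is possible even though a single bow can have exponentially many complex solutions.

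## 1 Introduction

A linear structural equation model (SEM) expresses each observed variable as a linear function of its direct causes plus an error term. Hidden common causes appear as correlations between errors. The identification problem asks which coefficients can be recovered from the covariances of the observed variables.

In an acyclic model, the difficulty comes from *bows*: pairs joined by both a direct effect and an error correlation. Without bows, every coefficient is identified (Brito and Pearl 2002). With one bow, the answer can depend on variables far downstream. Chan and Kuroki (2010) exploited this by turning descendants into instruments, and each of their three worked models has exactly one bow. They closed by asking about completeness. Stronger criteria have appeared since, but to our knowledge no complete polynomial-time test was known even for one bow.

We provide such a test. It allows one unresolved bow in each *district*, that is, each connected component of the bidirected edges. Any number of further bows may be present if their coefficients are known or have been identified by another method. Under this assumption we prove the following.

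- A graphical condition decides whether the effect along a bow has finitely or infinitely many values compatible with generic data (Theorem 1).
- A randomized polynomial-time algorithm decides whether a given direct effect has a rational identification formula, of any form or degree (Theorem 2).

Section 2 fixes the definitions and Section 3 reviews earlier results. Section 4 derives the two theorems and shows that the number of complex solutions can be exponential. Section 5 discusses their scope.

## 2 Preliminaries

A *path diagram* $G$ has vertices $1,\dots,n$ and a set $E$ of directed and bidirected edges. We assume that $G$ is acyclic and numbered so that $u\to v$ implies $u<v$. The model is

$$V_v=\sum_{u\to v}\lambda_{uv}V_u+\epsilon_v,\qquad \Sigma=(I-\Lambda)^{-T}\,\Omega\,(I-\Lambda)^{-1}.\tag{1}$$

Here $\Lambda=(\lambda_{uv})$ contains the direct effects, $\Sigma=(\sigma_{uv})$ is the covariance matrix of the variables, and $\Omega=(\omega_{uv})$ is that of the errors. For $u\ne v$, we have $\omega_{uv}=0$ unless $u\leftrightarrow v$. A *bow* is an edge $u\to v$ for which $u\leftrightarrow v$ is also present.

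Let $\theta$ be the vector of all $d$ parameters. The parameters other than the variances $\omega_{vv}$ are *edge parameters*. We will use the matrix

$$H=(I-\Lambda)^T\Sigma=\Omega(I-\Lambda)^{-1}.$$

Its principal minors are nonzero polynomials in $\theta$, because $H=I$ when $\Lambda=0$ and $\Omega=I$.

Let $K$ be a possibly empty set of directed edges whose coefficients $\lambda_K$ are given, and put $\varphi(\theta)=(\Sigma,\lambda_K)$. A bow outside $K$ is *unresolved*. A direct effect is *identified* if it equals a rational function of $\varphi(\theta)$. This is rational identifiability (Foygel et al. 2012), the property that instrumental formulas establish. The effect is *finitely identified* if it is algebraic over the field of these functions. Adding an identified edge to $K$ changes neither notion.

The *fiber* of $\theta$ is the set of all $\theta'\in\mathbb C^d$ with $\varphi(\theta')=\varphi(\theta)$. *Generic* means outside a proper algebraic subset. We use three standard facts about polynomial maps in characteristic zero.

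- **(F1)** An effect is identified if and only if it is constant on the generic fiber.
- **(F2)** It is finitely identified if and only if it takes finitely many values on the generic fiber. Equivalently, its differential vanishes on $\ker d\varphi$ at a generic point. When this fails, almost every real model admits a continuum of real values of the effect.
- **(F3)** Every component of the generic fiber has dimension $\dim\ker d\varphi$, and none is contained in a proper algebraic subset fixed in advance.

## 3 Previous Results on Parameter Identification

Chan and Kuroki (2010) consider an edge $x\to y$ and a descendant $w$ that becomes an instrument, given a suitable set $Z$, when the directed paths from $y$ and $x$ to $w$ are cut. Their most general formula is

$$\lambda_{xy}=\frac{\sigma_{wy\cdot z}-\tau_{wy}\sigma_{yy\cdot z}-\tau_{wx\cdot y}\sigma_{xy\cdot z}}{\sigma_{wx\cdot z}-\tau_{wy}\sigma_{xy\cdot z}-\tau_{wx\cdot y}\sigma_{xx\cdot z}}.\tag{2}$$

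It requires the total effect $\tau_{wy}$ of $y$ on $w$, and the effect $\tau_{wx\cdot y}$ of $x$ on $w$ along paths avoiding $y$.

Subtracting known effects also underlies the half-trek criterion (Foygel et al. 2012), auxiliary variables (Chen et al. 2017), and the polynomial-time algorithm ACID (Kumor et al. 2020), which subsumes both. Weihs et al. (2018) give determinantal criteria. All of these are incomplete.

Complete methods for general diagrams use Gröbner bases (García-Puente et al. 2010) or take exponential time (Dörfler et al. 2024). Hollering et al. (2026) find formulas of bounded degree in quasi-polynomial time. Finite identification can be tested by evaluating a Jacobian at a random point, but this test does not distinguish one solution from several.

Efficient complete methods are known for diagrams without P-structures (Tian 2009) and for diagrams whose directed part is a tree (Gupta and Bläser 2024; van der Zander 2026, both building on van der Zander et al. 2022). Our class permits P-structures and any number of parents.

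We need the decomposition into districts, and include a proof that covers complex fibers.

**Lemma 1 (after Tian 2005).** *Let $C$ be a district. The set of values that an effect into $C$ takes on the generic fiber is unchanged when edges into other districts are added to $K$.*

*Proof.* The leading principal minors of $\Sigma$ are generically nonzero. Hence there is a unique unit upper triangular $M$ for which $M^T\Sigma M$ is diagonal. If $(\Lambda',\Omega')$ lies in the fiber, then $\Omega'$ has the same leading principal minors. Its corresponding matrix $U'$ is block diagonal with respect to the districts, and $M=(I-\Lambda')U'$.

Thus the columns of $M$ indexed by $C$, and the matching entries of $M^T\Sigma M$, depend only on the effects into $C$ and on $\Omega'_{CC}$. Take these parameters from $\theta'$ and all others from $\theta$. The result has the same $M$ and the same diagonal matrix, so it also lies in the fiber. ∎

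## 4 New Results on Parameter Identification

We assume throughout that **each district contains at most one unresolved bow**. Fix a district with an unresolved bow $x\to y$. By Lemma 1, we may add the bows of all other districts to $K$.

Our approach is to assign a wrong value to $\lambda_{xy}$, let the other coefficients compensate, and see whether a restriction of the model is violated.

**Definition 1.** A pair $(u,v)$ with $u<v$ is *confounded* if $u\leftrightarrow v$. It is *free* if it is not confounded and $u\to v$ is an edge outside $K$. Otherwise it is a *test pair*. Let $P_v=\{u:(u,v)\text{ is free}\}$.

Given $\theta$ and a number $t$, we define the *trial model* $\Lambda'$ by the recursion that Brito and Pearl (2002) use for bow-free models. Put $\lambda'_K=\lambda_K$ and $\lambda'_{xy}=\lambda_{xy}-t$, and write

$$H'=(I-\Lambda')^T\Sigma,\qquad \Omega'=H'(I-\Lambda').$$

For $v=1,\dots,n$ in turn, choose the coefficients $\lambda'_{pv}$ with $p\in P_v$ so that $\Omega'_{pv}=0$ for all $p\in P_v$. This is the linear system

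$$\sum_{q\to v}H'_{pq}\lambda'_{qv}=H'_{pv},\qquad p\in P_v.\tag{3}$$

Its determinant $\delta_v=\det H'[P_v,P_v]$ is the *pivot* at $v$. At $t=0$ the recursion generically returns $\Lambda$, so the pivots are nonzero rational functions of $(\theta,t)$. The same recursion, without $t$, identifies all effects into a district that has no unresolved bow.

For each test pair, put $f_{uv}(\theta,t)=\Omega'_{uv}$. The construction has the following property.

- **(R)** If the pivots are nonzero and all $f_{uv}$ vanish, then $(\Lambda',\Omega')$ lies in the fiber of $\theta$. Every point of the fiber at which all principal minors of $H$ are nonzero arises in this way.

It is convenient to write $I-\Lambda'=(I-\Lambda)(I+N)$, with $N$ strictly upper triangular. Then $\Omega'=(I+N)^T\Omega(I+N)$, and the trial model solves

$$\big((I-\Lambda)N\big)_{uv}=t\cdot\mathbf 1_{(u,v)=(x,y)}\qquad\text{if $(u,v)$ is not free},\tag{4}$$

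$$\big((I+N)^T\Omega(I+N)\big)_{uv}=0\qquad\text{if $(u,v)$ is free}.\tag{5}$$

### 4.1 Finite Identification

**Example 1.** Take the edges $1\to2$, $2\to3$, $2\to4$, and $1\leftrightarrow v$ for $v=2,3,4$. Vertex 3 satisfies the graphical condition of Chan and Kuroki for $1\to2$, but the required effect $\lambda_{23}$ is unavailable.

Changing $\lambda_{12}$ adds a multiple of $\epsilon_1$ to the residual of vertex 2, which then correlates with $\epsilon_3$. A change in $\lambda_{23}$ repairs this, but adds a multiple of $\epsilon_1$ to the residual of vertex 3. That residual now correlates with $\epsilon_4$, and there is no edge $3\to4$ to adjust. The error has travelled through the pairs $(1,2),(2,3),(1,3),(3,4)$.

The next definition describes this propagation in general.

**Definition 2.** Two kinds of move are allowed from a pair $(a,b)$ with $a<b$.

1. A *parent move* along $u\to a$ leads to $(u,b)$, provided that this pair is not free.
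2. A *sibling move* along $a\leftrightarrow u$, with $u\neq b$, leads to the pair formed by $u$ and $b$, provided that this pair is not confounded.

A *witness* for $x\to y$ is a sequence of moves from $(x,y)$ to a test pair.

Only the smaller entry moves, so the larger entry of the pair never decreases. Adding bows to $K$ does not affect the moves.

Let $A=\partial_tN$ and $T_{uv}=\partial_tf_{uv}$, both evaluated at $t=0$. A vector in $\ker d\varphi$ satisfies the linearization of (3), so at a generic point it is determined by its $\lambda_{xy}$ coordinate. Hence the kernel is zero if some $T_{uv}\not\equiv0$. Otherwise it is the tangent line of the trial curve, along which $\lambda_{xy}$ varies.

To compute $T_{uv}$, put

$$S_{uv}=-\frac1{\omega_{uu}}\Big(\sum_{a\leftrightarrow u}\omega_{au}A_{av}+\sum_{a\leftrightarrow v}\omega_{av}A_{au}\Big),$$

where $A_{ab}=0$ unless $a<b$. Differentiating (4), (5) and $f_{uv}$ gives

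$$\begin{aligned}
A_{uv}&=\mathbf 1_{(u,v)=(x,y)}+\textstyle\sum_{u\to c}\lambda_{uc}A_{cv}&&\text{for pairs that are not free},\\
A_{uv}&=S_{uv}&&\text{for free pairs},\\
T_{uv}&=\omega_{uu}(A_{uv}-S_{uv})&&\text{for test pairs}.
\end{aligned}\tag{6}$$

Each term in the sums corresponds to one move. A parent move along $u\to c$ has weight $\lambda_{uc}$. A sibling move into $(u,v)$ has weight $-\omega/\omega_{uu}$, where $\omega$ is the parameter of the edge used.

Solve (6) by iteration, as a power series in the edge parameters. Then $T_{uv}/\omega_{uu}$ is a sum over the witnesses ending at $(u,v)$ in which no sibling move enters a test pair before the final step. Each contributes the product of its weights, with an extra factor $-1$ if its final step is a sibling move.

If there is no witness, all $T_{uv}$ therefore vanish. For the converse we must exclude cancellation. Label the edges of $G$ with distinct primes, and let the *cost* of a walk be the product of the labels used. Two walks have equal cost exactly when they use the same edges with the same multiplicities.

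**Lemma 2.** *If a witness of least cost ends at $(u,v)$, then $T_{uv}$ has a nonzero term of degree less than $n^2$ in the edge parameters.*

*Proof.* Set all variances $\omega_{aa}$ to 1. A cheapest witness repeats no pair and meets no test pair before its end. It therefore has fewer than $n^2$ moves and contributes to $T_{uv}$. All walks contributing the same monomial are also cheapest, and they have equally many sibling moves. It suffices to show that they all end with the same kind of move, for then their signs agree.

Suppose instead that $W_1$ ends with a parent move from $(c,v)$, where $u<c<v$, and that $W_2$ ends with a sibling move. Let $(p_i,v)$ be the first pair of $W_i$ with larger entry $v$. All vertices in earlier pairs of $W_i$ are at most $p_i$.

We have $p_1\ne u$, because $W_1$ visits $(c,v)$ before $(u,v)$. We also have $p_2\neq u$. Otherwise $W_2$ would visit no vertex strictly between $u$ and $v$, although it uses the edge $u\to c$.

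Let $p=\max(p_1,p_2)$. Both walks visit $(p,v)$. This is clear if $p_1=p_2$. If not, the walk with $p_i=p$ leaves $p$ along some edge. The other walk uses that edge too, so it visits $p$, and it can do so only in the pair $(p,v)$.

The two continuations from $(p,v)$ have equal cost, since exchanging them would otherwise produce a cheaper witness. In each continuation the smaller entry traces a path from $p$ to $u$ without repeating a vertex. These nonempty paths have the same edges, so they coincide. Their last moves are then equal, a contradiction. ∎

Thus $\ker d\varphi$ is generically zero exactly when a witness exists.

Suppose that there is no witness, and let $(u,v)$ be free. Adding $u\to v$ to $K$ intersects the kernel line with $\ker d\lambda_{uv}$. By (F2), $\lambda_{uv}$ is finitely identified exactly when this addition creates no witness. In that case it is even identified. Indeed, by (F3) and (R), a dense subset of the one-dimensional fiber lies on the trial curve. There $\lambda'_{uv}$ is a rational function of $t$, and it must be constant if it takes only finitely many values at infinitely many $t$.

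We have proved the following.

**Theorem 1.** *Let $G$ be acyclic with at most one unresolved bow per district, and let $x\to y$ be an unresolved bow in the district $C$.*

1. *The effect $\lambda_{xy}$ is finitely identified if and only if $x\to y$ has a witness. In that case all effects into $C$ are finitely identified.*
2. *Suppose there is no witness, and let $u\to v$ be another edge into $C$ outside $K$. If adding it to $K$ creates a witness, then $\lambda_{uv}$ is not finitely identified. Otherwise $\lambda_{uv}$ is identified.*

Breadth-first search on pairs checks each condition in time $O(n(n+|E|))$.

The descendant instruments of Chan and Kuroki appear as short witnesses. In their notation, the witness for their first example is $\{X,Y\},\{V,Y\},\{W,Y\}$. For their second it is $\{X,Y\},\{W,Y\}$.

### 4.2 Rational Identification

**Example 2.** Extend Example 1 by the edges $3\to5$, $4\to5$ and $1\leftrightarrow5$. The directed part is no longer a tree. Every observed variable is generically correlated with each of $\epsilon_2,\dots,\epsilon_5$, so the half-trek criterion and ACID have no instrument from which to start.

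For a trial value $a$ of $\lambda_{12}$, put

$$R_2=V_2-aV_1,\qquad k_i=\operatorname{cov}(R_2,V_i),\qquad R_i=k_2V_i-k_iV_2\quad(i=3,4).$$

At the true value, $R_2,R_3,R_4$ are multiples of $\epsilon_2,\epsilon_3,\epsilon_4$. Hence $\lambda_{12}$ is a root of both

$$q(a)=\operatorname{cov}(R_3,R_4)\quad\text{and}\quad r(a)=\det\big(\operatorname{cov}(R_i,V_j)\big)_{i=2,3,4;\ j=3,4,5}.$$

At $\Lambda=0$ with unit variances, these are $q=\omega_{13}\omega_{14}a^2$ and $r=-\omega_{15}a(1-\omega_{12}a)^2$. So $q$ is generically quadratic, and the remainder $r_1a+r_0$ of $r$ modulo $q$ has $r_1\not\equiv0$. Therefore $\lambda_{12}=-r_0/r_1$. The descendant 5 identifies the effect by excluding the second root of $q$.

In general, such polynomials have exponential degree (Section 4.3). We therefore reverse the search: we look for parameter values at which a wrong trial value passes every test. If wrong solutions exist generically, these points form a hypersurface. We will show that it has low degree in the parameters of the last vertex on which it depends.

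Suppose a witness exists, so that the generic fiber is finite. A shortest-path search finds the test pair of Lemma 2. Write $f_*$ and $T_*$ for its functions. Fix an edge $i\to j$ into the district, put $z=(\theta,t)\in\mathbb C^{d+1}$, and define

$$\mathcal S=\{z:\ \text{all }\delta_v\ne0,\ \text{all }f_{uv}=0,\ \partial_tf_*\neq0,\ \lambda'_{ij}\ne\lambda_{ij}\}.$$

**Lemma 3.** *We have $\dim\mathcal S\le d$, with equality if and only if $\lambda_{ij}$ is not identified. No principal minor of $H'$ vanishes identically on a $d$-dimensional component of $\mathcal S$.*

*Proof.* For fixed $\theta$, the points of $\mathcal S$ are simple zeros of a rational function of $t$, so there are finitely many. Hence $\dim\mathcal S\le d$, and every $d$-dimensional component projects densely to the space of $\theta$. By (R), such a component supplies a second value of $\lambda_{ij}$ on the generic fiber. The assertion about minors follows from (F3).

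Conversely, suppose $\lambda_{ij}$ is not identified. By (F1), the fiber of a generic $\theta$ contains some $\theta'$ with $\lambda'_{ij}\ne\lambda_{ij}$. By (F3), the principal minors of $H(\theta')$ and the value $T_*(\theta')$ are nonzero. So $\theta'$ is the trial model for some $t$. A trial model depends only on $\Sigma$, $\lambda_K$ and the trial value, which gives $f_*(\theta,t+h)=f_*(\theta',h)$. Thus $\partial_tf_*(\theta,t)=T_*(\theta')\neq0$, and $(\theta,t)\in\mathcal S$. ∎

The set $\mathcal S$ has a short description. Define $D_v$ recursively as the determinant of (3) after each row $p$ has been multiplied by $D_p$. Let $a_v$ be $D_v$ times column $v$ of $I-\Lambda'$. By Cramer's rule, $D_v$ and the entries of $a_v$ are integer polynomials in $z$. They have division-free arithmetic circuits of polynomial size, because determinants do (Berkowitz 1984). Put

$$F_{uv}=a_u^T\Sigma a_v,\qquad Q=\partial_tF_*\cdot D_j(\lambda'_{ij}-\lambda_{ij})\cdot\prod_vD_v.$$

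These polynomials also have circuits of polynomial size, and

$$\mathcal S=\{z:\ F_{uv}(z)=0\text{ for all test pairs},\ Q(z)\neq0\}.\tag{7}$$

**Definition 3.** The *block* $z_v$ consists of $\omega_{vv}$ and the edge parameters $\lambda_{uv},\omega_{uv}$ with $u<v$. We also place $t$ in the block $z_y$. For a fixed $m\ge y$, let $z^{(s)}$ be obtained from $z$ by multiplying every edge parameter in the blocks after $m$ by $s$.

At $s=0$ the vertices after $m$ are isolated. The matrix $H'$ then consists of its leading $m\times m$ block, which does not depend on $s$, and the diagonal entries $\omega_{vv}$ for $v>m$. Put

$$\delta(z)=\prod_{v>m}\delta_v(z^{(0)}).$$

This is a product of variances and principal minors of that leading block. Wherever $\delta,\delta_1,\dots,\delta_m$ are nonzero, there is a Taylor expansion

$$f_*(z^{(s)})=\sum_{k\ge0}c_k(z)s^k.$$

**Lemma 4.** *Fix $m\ge y$.*

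1. *For $k<n^2$, the function $\delta^{2k}c_k$ is a polynomial of degree $O(n^4)$ in the block $z_m$. Its restriction to a line on which only $z_m$ varies, and on which $\delta_1,\dots,\delta_m\neq0$, can be computed with polynomially many arithmetic operations.*
2. *Some $c_k$ with $k<n^2$ is not identically zero.*
3. *Suppose a factor $g$ of $F_*$ involves no block after $m$. Then all $c_k$ vanish at each zero of $g$ where $\delta,\delta_1,\dots,\delta_m\ne0$.*

*Proof.* (1) The pivots $\delta_1,\dots,\delta_m$ and the first $m-1$ columns of $N$ do not depend on $z_m$. In (3) for $v=m$, the entries $H'_{pq}$ with $p,q<m$ do not depend on $z_m$ either. The entries $H'_{pm}$ and the prescribed coefficients are linear in $z_m$. Hence column $m$ of $N$ has degree at most one in $z_m$.

Let $Y$ list the $\rho<n^2$ entries $N_{uv}$ with $u<v$ and $v>m$. At $z^{(s)}$, equations (4) and (5) for these columns form a square system $\mathcal E(s,Y)=0$. Both $\mathcal E$ and $f_*$ have degree at most three in $(s,Y)$, and their coefficients have degree at most three in $z_m$.

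At $(s,Y)=(0,0)$, column $v>m$ of $\Omega(I+N)$ is $\omega_{vv}$ times the $v$th unit vector. Hence $\mathcal E(0,0)=0$. It also follows that the part of (5) linear in $Y$ involves only column $v$, because the other contribution is $\omega_{vv}N_{vu}=0$.

Make the unit triangular substitution $\Delta=(I-\Lambda)N$ in these columns. The linear parts of (4) and (5) become $\Delta_{uv}$ and $(H'\Delta)_{uv}$, respectively. So the Jacobian $J=\partial_Y\mathcal E(0,0)$ has determinant $\pm\delta$.

Now rewrite the system as

$$Y=\Phi(s,Y),\qquad \Phi=Y-J^{-1}\mathcal E.$$

Each coefficient of $\Phi$ is a polynomial of degree at most $3\rho$ in $z_m$, divided by $\delta$. A monomial of $\Phi$ with degree $a$ in $s$ and degree $b$ in $Y$ satisfies $2a+b\ge2$. Comparing powers of $s$ therefore determines the coefficients of $Y=\sum_{k\ge1}Y_ks^k$ successively.

By induction, $Y_k$ has degree at most $2k-1$ in the coefficients of $\Phi$, since such a monomial contributes degree at most

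$$1+2(k-a)-b\le2k-1.$$

Substitution into $f_*$ shows that $\delta^{2k}c_k$ is a polynomial of degree at most $6\rho k+3$ in $z_m$. As $\Phi$ has polynomially many monomials, the same recursion computes its restriction to a line.

(2) All pivots are nonzero near $\Lambda=0$, $\Omega=I$, $t=0$, so we may differentiate the expansion there. Then $\partial_tc_k(\theta,0)$ is the part of $T_*$ of degree $k$ in the edge parameters after block $m$. By Lemma 2, this is nonzero for some $k<n^2$.

(3) At such a zero, $g(z^{(s)})=g(z)=0$ for every $s$, and all pivots at $z^{(s)}$ are nonzero for small $s$. Hence $f_*(z^{(s)})=0$ for small $s$. ∎

These lemmas lead to the following procedure. The integer $L=2^{\mathrm{poly}(n)}$ is fixed below.

**Algorithm.** For each $m=y,\dots,n$:

1. Draw a point $z^0$, and a direction $\zeta$ supported on block $m$, with independent uniform coordinates in $\{1,\dots,L\}$. Skip this $m$ if one of $\delta_1,\dots,\delta_m$ vanishes at $z^0$.
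2. Restrict $\delta^{2k}c_k$, for $k<n^2$, to the line $z^0+\xi\zeta$. Let $\gamma(\xi)$ be the first nonzero restriction. Skip this $m$ if there is none.
3. Evaluate the circuits for all $F_{uv}$ and $Q$ on the line, modulo $\gamma$. Let $h$ be the greatest common divisor of $\gamma$ and all $F_{uv}$.
4. If $h$ does not divide $Q^{\deg h}$, answer "not identified".

If no $m$ gives this answer, answer "identified".

By (7), step 4 succeeds exactly when a root of $\gamma$ gives a point of $\mathcal S$.

*Random lines.* Let $B=2^{\mathrm{poly}(n)}$ bound the degrees of $F_{uv}$, $Q$, $D_v$ and the numerators of $\delta$ and $\delta^{2k}c_k$. Such a bound exists because all have circuits of polynomial size. The denominators are products of $D_1,\dots,D_m$.

Consider a set of dimension at most $d-1$ that is open in the common zero set of polynomials of degree at most $2B$. By Bézout's inequality (Heintz 1983), the degrees of the components of its closure sum to at most $(2B)^{d+1}$. For fixed $\zeta$, the points $z^0$ whose line meets the set therefore lie in a hypersurface of at most that degree.

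A nonzero polynomial of degree $D$ vanishes at our random point with probability at most $D/L$ (Schwartz 1980). With $L=100n^2(2B)^{d+1}$, all exceptional events below have total probability less than $1/10$.

*The identified case.* Here $\dim\mathcal S\le d-1$ by Lemma 3. Outside the exceptional events, every line misses $\mathcal S$, and the answer is correct.

*The other case.* Now $\mathcal S$ has a $d$-dimensional component. Its closure is the zero set of an irreducible polynomial $g$ that divides every $F_{uv}$. In particular, $\deg g\le B$. Since $\mathcal S$ has finitely many points above each $\theta$, the polynomial $g$ involves $t$. Let $m\ge y$ be the last block that it involves.

Neither $Q$ nor $\delta$ vanishes identically on the component, the latter by Lemma 3. Outside the exceptional events, round $m$ therefore has three properties.

- The round is not skipped, by Lemma 4(2).
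- The restriction of $g$ to the line is nonconstant, because $g$ involves $z_m$.
- The line misses the zeros of $g$ at which $Q$ or the numerator of $\delta$ vanishes, because they form a set of dimension at most $d-1$.

The line thus contains a complex zero of $g$, and this point lies in $\mathcal S$. By Lemma 4(3) it is a root of $\gamma$, so step 4 succeeds.

*Running time.* Since $\deg\gamma=O(n^4)$, the algorithm performs polynomially many arithmetic operations and zero tests over $\mathbb Q$. The numbers can be long, so we use modular simulation (Schönhage 1979).

Store each rational as an unreduced pair of integers. These integers have at most $2^{\mathrm{poly}(n)}$ bits, so the nonzero ones have at most $2^{\mathrm{poly}(n)}$ prime divisors altogether. A random prime of sufficiently large polynomial length divides none of them, except with probability $1/10$. Modulo such a prime, every zero test has the same outcome, and the computation takes polynomial time. Repetition and a majority vote reduce the error.

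Theorem 1 covers the districts without a witness, and (3) covers those without an unresolved bow. This completes the proof of the main result.

**Theorem 2.** *Let $G$ be an acyclic path diagram and $K$ a set of given edges such that each district contains at most one bow outside $K$. There is a randomized algorithm that classifies every direct effect as*

- *identified, that is, a rational function of $(\Sigma,\lambda_K)$;*
- *finitely identified but not identified; or*
- *not finitely identified.*

*It errs with probability at most $\eta$ and runs in time polynomial in $n$ and $\log(1/\eta)$.*

On this class, Theorem 2 recognizes every effect that (2) or any later criterion identifies. It also recognizes effects such as the one in Example 2. A correct negative answer rules out rational formulas of every degree.

### 4.3 Number of Solutions

In tree-shaped models, a finitely identified effect has at most two values (Gupta and Bläser 2024). Models with one bow can have far more, which is why the algorithm avoids expanding its equations in $t$.

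**Example 3.** For $n\geq5$, let $G_n$ have the bow $1\to2$ and the edges $v-2\to v$ and $v-1\to v$ for $3\le v<n$. Join every remaining pair except $(n-1,n)$ by a bidirected edge, and take $K=\emptyset$.

Let $\Sigma$ be a generic symmetric matrix. Write $\langle a,b\rangle=a^T\Sigma b$, and let $e_v$ be the unit vectors. We describe the columns of $I-\Lambda'$, up to scale, by vectors $b_v$ of homogeneous forms in the trial value $(\tau_0:\tau_1)\in\mathbb P^1$.

We have $b_2=\tau_0e_2-\tau_1e_1$. The vector $b_3$ is constant, being orthogonal to $e_1$ and $e_2$. For $4\le v<n$, the coordinates $v-2,v-1,v$ of $b_v$ are the cross product of the rows of

$$M_v=\big(\langle b_i,e_j\rangle\big)_{i=v-2,v-1;\ j=v-2,v-1,v},$$

and its other coordinates are zero. Thus $\deg b_v=\deg b_{v-1}+\deg b_{v-2}$, which is the Fibonacci number $\mathrm{Fib}_{v-3}$.

We show by induction that $b_{v-1}$ and $b_v$ are linearly independent at every point of $\mathbb P^1$. This holds for $v=3$. Let $v\ge4$.

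First, $b_v$ never vanishes. The form $\langle b_{v-2},e_{v-2}\rangle$ and the determinant of the left $2\times2$ block of $M_v$ are nonzero, as one sees at $\Sigma=I$ and $(1:0)$. At the finitely many zeros of the first form, $\langle b_{v-2},e_{v-1}\rangle\neq0$, because column $v-1$ of $\Sigma$ is generic. So the block always has rank at least one. At the finitely many points where its rank is one, the independence of $b_{v-2},b_{v-1}$ and the genericity of column $v$ give $M_v$ rank two.

Second, suppose $b_v$ is parallel to $b_{v-1}$ at some point. Then $\langle b_{v-1},b_{v-1}\rangle=0$, and coordinate $v-3$ of $b_{v-1}$ vanishes. That coordinate is a nonzero form, since $\lambda_{v-3,v-1}$ can be nonzero. At each of its finitely many zeros, $b_{v-1}=ce_{v-1}+c'e_{v-2}\ne0$, where $c$ and $c'$ do not depend on $\sigma_{v-1,v-1}$. If $c\neq0$, the genericity of this entry gives $\langle b_{v-1},b_{v-1}\rangle\neq0$. If $c=0$, the inner product is $c'^2\sigma_{v-2,v-2}\ne0$. Both cases are contradictions.

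The only test equation is $\langle b_{n-1},e_n\rangle=0$. Its left side is a generic linear combination of forms of degree $\mathrm{Fib}_{n-4}$ with no common zero. By Bertini's theorem, it has that many distinct roots. None has $\tau_0=0$ or is a zero of a pivot, so each gives a parameter vector with covariance $\Sigma$. In particular, a generic $\Sigma$ is a generic value of $\varphi$. By (F3) and (R), there are no other solutions.

**Theorem 3.** *In the one-bow diagram $G_n$, the effect $\lambda_{12}$ takes exactly $\mathrm{Fib}_{n-4}$ values on the generic complex fiber, where $\mathrm{Fib}_1=\mathrm{Fib}_2=1$.*

## 5 Discussion and Conclusion

For acyclic models with at most one unresolved bow per district, we have replaced the sufficient condition of Chan and Kuroki by complete polynomial-time tests. No total effect on a descendant has to be identified beforehand.

The tests can also be combined with other methods on arbitrary acyclic diagrams. One first runs any sound criterion and adds the identified edges to $K$. By Lemma 1, our results then settle every district in which at most one bow remains. In the other districts they give necessary conditions, since an effect that is not identified when all bows but one are given cannot be identified with less information.

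Theorem 2 decides whether a formula exists, but does not promise a short one. As in Example 2, a formula for an identified $\lambda_{xy}$ comes from the greatest common divisor of the $F_{uv}$ in the trial value, after factors shared with the $D_v$ are removed. This computation may take exponential time. Also, when an effect has several but finitely many complex values, we do not determine how many are real.

We leave open whether Theorem 2 has a deterministic graphical form, and whether it extends to a fixed number of unresolved bows per district.
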